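# The Regret Frontier of Multi-Armed Bandits With Costly Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a multi-armed bandit with costly probes, an agent may pay $c$ to see the current reward of one of $K$ arms before deciding which arm to pull. Its regret over $T$ rounds can be measured against the best arm, or against the best action, which may itself probe. We show that these two objectives conflict, and we determine the trade-off up to universal constants for all $T\ge K\ge2$ and $c\in[0,1]$. The minimax regret against the best arm is $\Theta(K+\sqrt{cKT})$. If that regret must stay of order $S\ge K+\sqrt{cKT}$, the least achievable worst-case regret against the best action has order**
$$\sqrt{KT}+\min\Big\{\frac{KT}{S},\,T\sqrt{\frac{cK}{S}}\Big\}+\sqrt{T\log_+\frac{T}{S^2}} .$$
**Optimality against the best arm can therefore force regret $K^{1/3}T^{2/3}$ against the best action. Conversely, once $c\ge\sqrt{K/T}$, an algorithm that is optimal against the best action has a best-arm guarantee of the same order as one that never probes. For correlated arms, the minimax best-arm regret is $\Theta(K+\min\{K^{1/3}(cT)^{2/3},\sqrt{KT}\})$.**

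***Index Terms*— Multi-armed bandits, probing, minimax regret, Pareto frontier.**

## I. Introduction

In a multi-armed bandit, an agent pulls one of $K$ arms in each of $T$ rounds while learning their reward distributions. Performance is usually measured by regret against the arm with the highest mean, and its minimax order is $\sqrt{KT}$ [14].

Elumar, Tekin and Yağan [1] give the agent one more option: before pulling, it may pay $c$ to see the current reward of one arm. They observe that regret against the best arm can then be negative, so they replace it by regret against the best *action*. Their algorithm UCBP has regret $O(\sqrt{KT\log T}+K^2)$ against this higher benchmark.

We ask whether anything is lost in the replacement. *Can one algorithm be optimal against both benchmarks?* On a fixed instance, the two regrets differ by a quantity that does not depend on the algorithm, which suggests that it can. However, their worst cases occur on different instances. In general the answer is no, and the loss can be polynomial in $T$.

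### A. Applications

Consider channel probing, one of the applications in [1]. An operator who adds probing to a system wants two guarantees. The system should never fall much below the best fixed channel, and it should collect nearly all the benefit when probing is profitable. Our results identify the pairs of guarantees that can be given together.

### B. Contributions

1) **The frontier:** We determine the achievable pairs of worst-case regrets up to universal constants, with no logarithmic gaps (Theorems 6 and 7).

2) **The price of a probe:** The minimax best-arm regret is $\Theta(K+\sqrt{cKT})$. The sharpest earlier result that we know of concerns two or more free probes [3].

3) **The CTS algorithm:** The frontier is attained by *Certify-Then-Switch* (CTS). It tests whether probing is profitable in a way that makes false alarms rare and keeps the expected cost of an unsuccessful test small.

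4) **Extension to correlated arms:** We find the minimax best-arm regret without independence. Its dependence on $cT$ has exponent $2/3$ instead of $1/2$ (Theorem 8).

## II. Problem Statement

### A. Bandit Model With Probes

We use the model of [1]. Arm $i\in[K]$ has rewards $r_i(t)\in[0,1]$ with mean $\mu_i$ and distribution function $F_i$. Rewards are independent across arms and i.i.d. across rounds. In each round the agent either pulls an arm directly, or pays $c$, observes one arm's current reward, and then pulls any arm. It observes the reward of the pulled arm. Its net reward is denoted by $r(t)$. The agent knows $K$, $T$ and $c$, where $T\ge K\ge2$ and $c\in[0,1]$.

A *play* is a direct pull or a triple $(i,j;\tau)$ with $i\ne j$. The triple probes $i$, keeps it if $r_i>\tau$, and otherwise pulls the backup arm $j$. As in [1], $\tau$ is called the *reference point*. With $\psi_i(x)=\mathbb E\max(r_i,x)$, the value of this play is
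$$v(i,j;\tau)=\psi_i(\tau)+F_i(\tau)(\mu_j-\tau)-c. \tag{1}$$
The function $\psi_i$ is nondecreasing and 1-Lipschitz. Changing $F_i$ by at most $e$ in the uniform norm changes $\mu_i$ and $\psi_i$ by at most $e$.

### B. The Two Regrets

Let
$$\mu^*=\max_i\mu_i,\qquad \nu^*=\max\Big\{\mu^*,\ \max_{i\ne j}\psi_i(\mu_j)-c\Big\},\qquad G=\nu^*-\mu^*.$$
No use of a round earns more than $\nu^*$ in expectation. We call $G\in[0,1]$ the *surplus*. The two regrets are
$$R_T^{\rm std}=T\mu^*-\mathbb E\sum_{t\le T}r(t),\qquad R_T=R_T^{\rm std}+GT .$$
For a given algorithm, let $\bar S=\sup R_T^{\rm std}$ and $\bar R=\sup R_T$, with suprema over all instances. Put $\log_+x=\max(0,\log x)$, and define
$$S_0=K+\sqrt{cKT},\qquad \rho(S)=\sqrt{KT}+\min\Big\{\frac{KT}{S},\,T\sqrt{\frac{cK}{S}}\Big\}+\sqrt{T\log_+\frac{T}{S^2}}. \tag{2}$$
For $a\ge1$ we have $\rho(S)\le2a\rho(aS)$, so constant factors in $S$ do not affect the order of $\rho(S)$. All constants below, including those in $O(\cdot)$, are universal.

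## III. Related Works

### A. Probes and the Best-Action Benchmark

This benchmark is used in [1], in bandits with pre-observations [4], and in learning Pandora's box and related problems [11], [12]. To our knowledge, the effect of a simultaneous constraint on best-arm regret has not been studied.

### B. Probes and the Best-Arm Benchmark

Bhaskara et al. [2] showed that the gain from probing can pay for learning. Guan [3] found the sharp rate when the agent earns the largest of several freely probed rewards.

The mechanism of our Lemma 1 follows [3]: Tsallis mirror descent with estimates centered at an anchor arm, whose stability term is cancelled by the gain from probing. Square-root sampling appears earlier in decoupled exploration [15]. We extract a gain from a single probe through Cover's random threshold [13]. To handle costs, we estimate frequently pulled arms from their pulls and probe at arm-dependent rates.

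Limited query budgets are studied in [5]–[7], and paid observations made after the pull in [8].

TABLE I. Comparison with prior work for independent arms

| Work | Probe model | Benchmark | Regret |
|---|---|---|---|
| [2] | Three free probes | Best arm | $O(K^2)$ |
| [3] | Two free probes | Best arm | $\Theta(K)$ |
| [1] | One probe, cost $c$ | Best action | $O(\sqrt{KT\log T}+K^2)$ |
| This work | One probe, cost $c$ | Both | $(S,\rho(S))$ for $S\ge S_0$, tight in order |

### C. Regret Trade-Offs

Trade-offs between comparators are known for experts [10] and for ordinary bandits [9]. The term $KT/S$ in (2) has the same form as Lattimore's price for favoring one arm that is named in advance [9]. In our problem both comparators are unknown.

## IV. The CTS Algorithm

CTS combines a learner for $\mu^*$, a learner for $\nu^*$, and a test of the surplus that decides between them.

**Learning the best arm.** The *Random Reference Point* learner (RRP) maintains a distribution $p$ on the arms, initially uniform. Given a vector $g$ and a rate $\eta$, it updates $p$ to the maximizer over the simplex of
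$$p'\mapsto\eta\langle p',g\rangle-D(p',p),\qquad D(p',p)=\sum_i\frac{(\sqrt{p'_i}-\sqrt{p_i})^2}{\sqrt{p_i}}. \tag{3}$$

> **Algorithm 1: RRP**, with $0<\kappa\le K^{-1/2}$ and $\eta=\kappa/12$
>
> Repeat the following block of three rounds. Set $\pi_i=\max(p_i,\kappa\sqrt{p_i})$ and $w_i=\kappa\sqrt{p_i}/\pi_i$. Call $i$ *light* if $p_i<\kappa^2$, and *heavy* otherwise.
>
> 1. Pull $A\sim p$ and call its reward $Y$.
> 2. Probe at most one arm, choosing each light arm $i$ with probability $\pi_i$. Whatever it shows, pull a fresh draw from $p$. An arm is *measured* if it is light and probed, or heavy and pulled. Set $g_i=(r_i-Y)/\pi_i$ for measured arms $i\ne A$, and $g_i=0$ otherwise.
> 3. Draw $I,J\sim p$ independently, and let $(I',J')$ be this pair in uniformly random order. With probability $w_I\mathbb 1\{I\ne J\}$, play $(I',J';\tau)$ with $\tau$ uniform on $[0,1]$. Otherwise pull $I'$.
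>
> After the block, update $p$ by (3).

Step 2 is well defined because $\kappa\sum_i\sqrt{p_i}\le\kappa\sqrt K\le1$. Unless stated otherwise, $\kappa=\max(K,cT)^{-1/2}$. Leftover rounds are arbitrary pulls.

**Learning the best action.** We use UCBP [1] with a confidence radius in the spirit of MOSS [14], and call it UCBP-M. Let $u=\sqrt{K/T}$ and $\omega(n)=u^{-1/2}n^{-3/4}$. Let $N_k$ count the observations of arm $k$, and let hats denote empirical quantities. After pulling each arm once, UCBP-M chooses the play of largest index. Pulling $j$ has index $U_j=\hat\mu_j+\omega(N_j)$. The play $(i,j;U_j)$ has index $\hat\psi_i(U_j)+\omega(N_i)-c$.

**Testing the surplus.** A *trial* of a play is an independent sample of its net reward. Trials are obtained in one of two modes.

- In *live* mode, the play is executed.
- In *shadow* mode, RRP controls all pulls. We add a probe to Step 1 in at most two consecutive blocks, sample the arms of the play, and compute the reward it would have earned. By independence, this reward has the correct law. A shadow trial takes at most six rounds and costs at most $2c$.

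The next test distinguishes $G\le y$ from $G\ge y+\alpha$. Fixing the level to be tested reduces the continuum of plays to a menu of $2K-1$.

> **Algorithm 2: Test$(y,\alpha)$**, for $y\ge0$ and $0<\alpha\le1$
>
> Set $\xi=\alpha/40$ and $n=\lceil C_0K/\alpha^2\rceil$, where $C_0$ is a large constant.
>
> 1. Run MOSS on the $K$ direct pulls for $n$ trials. Let $k$ be the arm used in a uniformly chosen trial.
> 2. Take $n$ new trials of arm $k$, giving $\hat F,\hat\mu,\hat\psi$.
> 3. Let $\tau$ be the least $x\in[0,1]$ with $\hat\psi(x)\ge\hat\mu+c+y+\alpha-2\xi$, or $1$ if there is none. Run MOSS for $n$ trials on the menu consisting of the pull of $k$ and the plays $(i,k;\hat\mu)$ and $(k,i;\tau)$, $i\ne k$. Let $b$ be the play used in a uniformly chosen trial.
> 4. Take $n$ new trials of $b$, with average $\hat v$. Fail if $\hat v-\hat\mu<y+\alpha/2$.
> 5. (*Audit*, only when requested.) Sample each arm in turn until it has at least $\xi^{-2}$ new samples and their average is at most $\hat\mu+3\xi$. Fail if this is unfinished after $n$ trials in total.
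>
> Pass if the test has not failed.

For $0<z\le1$ and $h\ge1$, the procedure **Certify$(z,h)$** chains these tests at decreasing levels. Let $L\ge1$ be the least integer with $8^L\ge h$, and put $y_l=z(2+2^{-l})$.

- Stage $l=1,\dots,L$ takes the majority of $24l+1$ runs of Test$(y_l,2^{-l}z)$, without audit.
- Stage $L+1$ takes the majority of $24(L+1)+8\lceil h\rceil+1$ runs of Test$(z,z)$, with audit in shadow mode only.

The procedure rejects at the first failed stage, and accepts if all stages pass.

> **Algorithm 3: CTS$(S)$**, for $S\ge S_0$
>
> Set $R=\rho(S)$ and $\epsilon=\Lambda R/T$, where $\Lambda$ is a constant fixed below. Use shadow mode if $c\le\epsilon/80$, and live mode otherwise.
>
> 1. Visit the scales $z=2^s\epsilon\le1$, $s=0,1,\dots$, from largest to smallest. At scale $z$, run Certify$(z,h_z)$ with $h_z=2^sR^2/(KT)$.
> 2. At the first acceptance, start UCBP-M and follow it to the end.
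> 3. If no scale accepts, follow RRP to the end. In shadow mode, continue the run already in progress.

### A. Analysis of the Components

The standard facts used below are stated in Appendix A.

*Lemma 1 (RRP):* Stop RRP after $N\le T/3$ blocks, where the stopping time $N$ may depend on all observations. Excluding shadow probes, it uses at most $\kappa\sqrt K\,T$ probes in expectation, and its regret against $\mu^*$ is at most
$$72\sqrt K/\kappa+c\kappa\sqrt K\,T .$$
For the default $\kappa$, the regret including leftover rounds is at most $74S_0$.

*Proof:* Condition on the history before a block. Put $q_{ij}=\mathbb E(r_i(t)-r_j(t))^2$, so that $q_{ii}=0$, and let $V=\sum_{i,j}p_ip_jw_iq_{ij}$.

Arm $i$ is measured with probability $\pi_i$, independently of $A$ and the rewards. For $i\ne j$, the rewards of $i$ and $j$ in different rounds have the same joint law as in a single round. Hence
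$$\mathbb Eg_i=\mu_i-\langle p,\mu\rangle,\qquad \mathbb E\sum_ip_i^{3/2}g_i^2=\sum_{i,j}\frac{p_i^{3/2}p_jq_{ij}}{\pi_i}=\frac V\kappa .$$

A uniform reference point keeps the probed arm with probability equal to its reward. Averaged over the two orders, the gross reward of the pair $i,j$ is
$$\frac{r_i^2+(1-r_i)r_j+r_j^2+(1-r_j)r_i}{2}=\frac{r_i+r_j}2+\frac{(r_i-r_j)^2}2. \tag{4}$$
Thus the expected gross reward of the block is $3\langle p,\mu\rangle+V/2$. Each of Steps 2 and 3 probes with probability at most $\kappa\sum_i\sqrt{p_i}\le\kappa\sqrt K$, which bounds the number of probes.

Since $\eta\sqrt{p_i}|g_i|\le\eta/\kappa\le1/2$, Fact 11 applies. By optional stopping,
$$3\,\mathbb E\sum_{b\le N}(\mu^*-\langle p_b,\mu\rangle)\le\frac{6\sqrt K}\eta+\frac{6\eta}\kappa\,\mathbb E\sum_{b\le N}V_b=\frac{72\sqrt K}\kappa+\frac12\,\mathbb E\sum_{b\le N}V_b .$$
The gain from (4) cancels the last term. Adding the probe costs and at most two leftover rounds finishes the proof. □

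*Lemma 2 (UCBP-M):* Over any $T'\le T$ rounds, UCBP-M has regret at most $C_1\sqrt{KT}$ against $\nu^*$.

The proof is in Appendix B. For the tests, set $\beta(\alpha)=K/\alpha$ in live mode and $\beta(\alpha)=cK/\alpha^2$ in shadow mode.

*Lemma 3 (Test):* Test$(y,\alpha)$ has the following properties.

a) With or without audit, it passes with probability at least $3/4$ if $G\ge y+\alpha$, and at most $1/4$ if $G\le y$.

b) In live mode without audit, its expected regret against $\mu^*$ is at most $C_2\beta(\alpha)$. In shadow mode, its probes cost at most $C_2\beta(\alpha)$.

c) With audit, if $G\le y$ and $G+c\le\alpha/40$, it passes with probability at most $\frac14e^{-\min(K,1/\alpha)}$.

We call $C_2\beta(\alpha)$ the *charge* of one run.

*Lemma 4 (Certify):* There is $C_3\ge1$ such that Certify$(z,h)$ has the following properties.

a) It lasts at most $C_3hK/z^2$ rounds, and its total charge is at most $C_3h\beta(z)$.

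b) $\mathbb E[\text{total charge}\cdot\mathbb 1\{\text{reject}\}]\le C_3\beta(z)$ on every instance.

c) If $G\ge3z$, it rejects with probability at most $1/15$.

d) If $G\le z/80$, it accepts with probability at most $e^{-h}$. In shadow mode with $c\le z/80$, this probability is also at most $e^{-hK}+e^{-h/z}$.

Both lemmas are proved in Appendix C. The bound in Lemma 4(b) does not depend on $h$. In expectation, high confidence is paid for only by runs that accept.

### B. Regret Decomposition

Fix $\Lambda=\max\{160(1+C_1),2C_3\}$. Let $\mathcal E$ be the event that some scale accepts. Let $\sigma$ be the number of rounds before UCBP-M starts, with $\sigma=T$ outside $\mathcal E$.

*Lemma 5 (Regret Decomposition):* Put $Q=74S_0+2C_3\beta(\epsilon)$. Then $Q=O(\min\{S,R\})$, and
$$R_T^{\rm std}\le Q+\mathbb P(\mathcal E)\big[(1+C_1)R-GT/2\big], \tag{5}$$
$$R_T\le Q+(1+C_1)R+G\,\mathbb E\sigma. \tag{6}$$

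*Proof:* Since $R^2\ge KT$, we have $h_z\ge1$. At every scale,
$$h_zK/z=R/\Lambda\qquad\text{and}\qquad\beta(z)\le K/z. \tag{7}$$
By Lemma 4(a), scale $z$ lasts at most $R/(2z)$ rounds and has charge at most $R$. All scales together last at most $R/\epsilon\le T/2$ rounds.

Whether a test is run is decided before it starts, so by Lemma 3(b) the tests contribute at most their expected total charge. By Lemma 4(b), rejecting scales contribute at most $C_3\sum_z\beta(z)\le2C_3\beta(\epsilon)$. At most one scale accepts. Together with Lemma 1, this gives
$$\mathbb E\sum_{t\le\sigma}(\mu^*-r(t))\le Q+R\,\mathbb P(\mathcal E).$$
Lemma 2 gives $\mathbb E\sum_{t>\sigma}(\nu^*-r(t))\le C_1R\,\mathbb P(\mathcal E)$. Since $T-\sigma\ge T/2$ on $\mathcal E$, both (5) and (6) follow.

The middle term of (2) and $\epsilon\ge R/T$ imply $\min\{K/\epsilon,cK/\epsilon^2\}\le S$. The choice of mode then gives $\beta(\epsilon)\le80S$. Also $S_0\le\min\{S,2R\}$ and $\beta(\epsilon)\le KT/R\le R$. This proves the bound on $Q$. □

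### C. Upper Bound on the Frontier

*Theorem 6 (Upper Bound):* For every $S\ge S_0$, CTS$(S)$ satisfies
$$\bar S=O(S)\qquad\text{and}\qquad\bar R=O(\rho(S)).$$

*Proof:* We first bound $R_T^{\rm std}$. If $G\ge\epsilon/80$, then $GT/2\ge\Lambda R/160$, so the bracket in (5) is nonpositive. If $G<\epsilon/80$, it suffices to show $R\,\mathbb P(\mathcal E)=O(S)$, for which we use Lemma 4(d).

In live mode,
$$R\,\mathbb P(\mathcal E)\le R\sum_z\frac1{h_z}\le\frac{2KT}R=2\Lambda\beta(\epsilon)=O(S).$$

In shadow mode, put $x=R^2/T$ and $a=R/(\Lambda K)$. Then $h_zK=2^sx$, and $h_z/z=a$ by (7). The number of scales is at most $1/\epsilon\le a$. By (2), $x\ge\max\{2,\log(T/S^2)\}$. Therefore
$$R\,\mathbb P(\mathcal E)\le2\sqrt{Tx}\,e^{-x}+\Lambda Ka^2e^{-a}\le2\sqrt T\,e^{-x/2}+\Lambda K\le(2+\Lambda)S .$$

For $R_T$, by (6) it suffices to show $G\,\mathbb E\sigma=O(R)$. This is immediate if $G\le3\epsilon$. Otherwise let $z^*$ be the largest scale not exceeding $G/3$, so that $z^*>G/6$.

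Scales of size at least $z^*$ take at most $R/z^*$ rounds in total. By Lemma 4(c), scale $2^{-m}z^*$ is reached with probability at most $15^{-m}$. In particular, $\mathbb P(\mathcal E^c)\le\epsilon/z^*$. Hence
$$\mathbb E\sigma\le\frac R{z^*}+\sum_{m\ge1}\Big(\frac2{15}\Big)^m\frac R{2z^*}+\frac{\epsilon T}{z^*}\le\frac{6(2+\Lambda)R}{G}.\qquad\square$$

### D. Lower Bound on the Frontier

*Theorem 7 (Lower Bound):* Every algorithm has $\bar S=\Omega(S_0)$. If $\bar S\le S$ for some $S\ge S_0$, then $\bar R=\Omega(\rho(S))$.

The proof is in Appendix D. In the hard instances for the second claim, the best arm is obvious and no other arm ever pays more than its mean. One of the other arms may still be a slightly profitable *backup*. Finding it matters for $R_T$, but when it does not exist, the search is a pure loss in $R_T^{\rm std}$.

### E. Discussion of the Results

Taken separately, the two minimax regrets have orders $S_0$ and $\sqrt{KT}$. Table II shows what optimality against the best arm costs.

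TABLE II. Orders at $S=S_0$, omitting the additive term $\sqrt{T\log_+(T/S_0^2)}$ in the last column

| Probe cost | Best-arm regret | Least best-action regret |
|---|---|---|
| $c\le K/T$ | $K$ | $\sqrt{KT}$ |
| $K/T\le c\le(K/T)^{1/3}$ | $\sqrt{cKT}$ | $(cK)^{1/4}T^{3/4}$ |
| $(K/T)^{1/3}\le c\le1$ | $\sqrt{cKT}$ | $\sqrt{KT/c}$ |

The conflict is not monotone in $c$. It peaks at $c=(K/T)^{1/3}$, where the last column equals $K^{1/3}T^{2/3}$. It persists for free probes: at $c=0$, best-arm regret $O(K)$ requires best-action regret of order $\sqrt{T(K+\log T)}$.

At the other end, $\bar R=O(\sqrt{KT})$ forces $\bar S=\Omega(\min\{cT,\sqrt{KT}\})$. Similarly, a guarantee $\bar R=O(\sqrt{KT\log T})$, as in [1], forces $\bar S=\Omega(\sqrt{KT/\log T})$ whenever $c\ge\sqrt{K\log T/T}$.

## V. Extension to Correlated Arms

Lemma 1 compares two arms using rewards from different rounds, which requires independence. Suppose now that the reward vectors are i.i.d. over rounds with an arbitrary joint law. Accurate comparisons may then require a probe, and the rate changes.

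*Theorem 8:* For correlated arms, the minimax value of $R_T^{\rm std}$ is
$$\Theta\Big(K+\min\big\{K^{1/3}(cT)^{2/3},\sqrt{KT}\big\}\Big).$$

The proof is in Appendix E. For fixed $K$ and $c=T^{-1/2}$, correlation raises the minimax regret from order $T^{1/4}$ to order $T^{1/3}$.

## VI. Concluding Remarks

With costly probes, neither benchmark subsumes the other, and (2) gives the order of the trade-off throughout the parameter range. Our algorithms use the horizon, and the constants in CTS are large and have not been optimized. The frontier for correlated arms, and for several probes per round, remains open.

## Appendix A: Preliminaries

*Fact 9 (MOSS [14]):* With $m$ arms, rewards in $[0,1]$ and horizon $n\ge m$, MOSS has expected regret at most $49\sqrt{mn}$. Hence the arm used in a uniformly chosen round has expected gap at most $49\sqrt{m/n}$. Both bounds double for rewards in $[-1,1]$.

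*Fact 10 (DKW inequality [16]):* The empirical distribution function of $n$ i.i.d. samples satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$.

*Fact 11 (Tsallis mirror descent; cf. [3]):* Start (3) from the uniform distribution. If $\eta\sqrt{p_{b,i}}\,|g_{b,i}|\le1/2$ for all $b,i$, then for every $k$ and $N$,
$$\sum_{b\le N}\big(g_{b,k}-\langle p_b,g_b\rangle\big)\le\frac{2\sqrt K}\eta+2\eta\sum_{b\le N}\sum_ip_{b,i}^{3/2}g_{b,i}^2 .$$

*Proof:* $D$ is the Bregman divergence of $-2\sum_i\sqrt{p_i}$, and all iterates have positive coordinates. Let $\delta_k$ be the point mass at $k$. The three-point inequality for one update $p\to p'$ gives
$$\eta\langle\delta_k-p,g\rangle\le D(\delta_k,p)-D(\delta_k,p')+\big[\eta\langle p'-p,g\rangle-D(p',p)\big].$$
Write $\sqrt{p_i'}=(1+s)\sqrt{p_i}$ and $a=\eta\sqrt{p_i}g_i$. Coordinate $i$ of the bracket is $\sqrt{p_i}\,[2as-(1-a)s^2]\le2\sqrt{p_i}\,a^2$. Sum over updates and use $D(\delta_k,p_1)\le2\sqrt K$. □

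*Fact 12 (Change of measure; see [17]):* Let $P,P'$ be the laws of the transcript under two instances. For every statistic $W\in[0,1]$,
$$|\mathbb EW-\mathbb E'W|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad \mathrm{KL}(P\|P')\ge\mathbb EW\log\frac1{\mathbb E'W}-\log2 .$$
If the arms are independent and only arm $k$ differs, the chain rule shows that $\mathrm{KL}(P\|P')$ equals $\mathbb EN_k$ times the divergence between the two laws of that arm. Here $N_k$ is its total number of observations, and $\sum_kN_k\le2T$. For Bernoulli laws, $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

## Appendix B: Proof of Lemma 2

Every round has nonnegative expected regret against $\nu^*$, so we may take $T'=T$. Let $e_{k,n}$ be the uniform error of the empirical distribution function of the first $n$ samples of arm $k$. Put $Z_k=\sup_n(e_{k,n}-\omega(n))^+$.

The largest index is at least $\nu^*$ minus the sum of $Z_k$ over the at most two arms of a fixed optimal action. By (1), the index of the chosen play exceeds its value by at most
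$$\sum_k\mathbb P(k\text{ is observed}\mid\text{history})\,\big(\omega(N_k)+e_{k,N_k}\big).$$
Each observation increases $N_k$ by one. With $N_k$ now denoting the final counts,
$$R_T\le K+2T\max_k\mathbb EZ_k+\mathbb E\sum_k\sum_{n\le N_k}\big(\omega(n)+e_{k,n}\big).$$
Note that $Tu=K/u=\sqrt{KT}$. By concavity, the $\omega$ terms sum to at most $4u^{-1/2}K(2T/K)^{1/4}=O(K/u)$. By Fact 10, the error terms contribute at most
$$2Tu+\sum_k\sum_{n\ge1}\mathbb E(e_{k,n}-u)^+\le2Tu+K\sum_{n\ge1}\sqrt{\frac\pi{2n}}\,e^{-2nu^2}=O(K/u).$$

It remains to show $\mathbb EZ_k=O(u)$. The sequence $ne_{k,n}$ is a submartingale, being a supremum of absolute values of martingales. Fact 10 gives $\mathbb Ee_{k,n}^4\le n^{-2}$. By Doob's inequality, $X_l=\max_{2^l\le n<2^{l+1}}e_{k,n}$ satisfies $\mathbb EX_l^4=O(4^{-l})$. Using $(X-\omega)^+\le\min\{X,X^4/\omega^3\}$ with $\omega=\omega(2^{l+1})$, we obtain
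$$\mathbb EZ_k\le O(1)\sum_{l\ge0}\min\{2^{-l/2},\,u^{3/2}2^{l/4}\}=O(u).\qquad\square$$

## Appendix C: Analysis of the Tests

### A. Proof of Lemma 3

Consider the following events.

- $E_1$: $\mu^*-\mu_k\le\xi$.
- $E_2$: $\|\hat F-F_k\|_\infty\le\xi$.
- $E_3$: the value of $b$ is within $\xi$ of the best value on the menu.
- $E_4$: $\hat v$ is within $\xi$ of the value of $b$.

Take $C_0$ large. By Fact 9 and Markov's inequality, $E_1$ and $E_3$ each fail with probability at most $1/20$. By Fact 10 and Hoeffding's inequality, $E_2$ and $E_4$ each fail with probability at most $e^{-K}/20$.

*Part (a).* Suppose $G\le y$. On $E_2\cap E_4$, we have $\hat v-\hat\mu\le y+(\mu^*-\mu_k)+2\xi$. Passing therefore requires
$$\mu^*-\mu_k\ge18\xi, \tag{8}$$
which $E_1$ excludes.

Now suppose $G\ge y+\alpha$, so that $\nu^*=\psi_i(\mu_j)-c$ for some $i\ne j$. On $E_1\cap E_2$ there are two cases.

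- If $i\ne k$, then $\hat\mu\ge\mu_j-2\xi$ and (1) give $v(i,k;\hat\mu)\ge\nu^*-3\xi\ge\hat\mu+y+\alpha-4\xi$.
- If $i=k$, then $\hat\psi(\mu_j)\ge\hat\mu+c+y+\alpha-2\xi$. Thus $\tau$ satisfies its defining inequality and $\tau\le\mu_j$. By (1), $v(k,j;\tau)\ge\psi_k(\tau)-c\ge\hat\mu+y+\alpha-3\xi$.

If $E_3$ and $E_4$ also hold, then $\hat v-\hat\mu\ge y+\alpha-6\xi$, so Step 4 does not fail.

On $E_1\cap E_2$, all arm means are at most $\hat\mu+2\xi$. The audit then needs at most $\lceil\xi^{-2}\rceil+\sum_{m\ge1}e^{-2m\xi^2}\le3\xi^{-2}$ trials per arm in expectation. For large $C_0$, it fails with probability at most $1/20$. A union bound proves (a).

*Part (b).* The menu contains the pull of $k$. By Fact 9, each of Steps 1–4 therefore has expected live regret $O(\sqrt{Kn})=O(K/\alpha)$ against $\mu^*$. In shadow mode, the probes cost at most $10cn$.

*Part (c).* A pass on $E_2\cap E_4$ requires (8). Condition on Steps 1–4, with $E_2$ and (8) holding. Let $i^*\ne k$ be a best arm and put $X=r_{i^*}-\mu_k$. Then $\mathbb EX^+\ge18\xi$, while
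$$\mathbb EX^-=\psi_{i^*}(\mu_k)-\mu^*\le G+c\le\xi .$$
Since $e^{-X}\le1-X^+/2+2X^-$ on $[-1,1]$, we have $\mathbb Ee^{-X}\le e^{-7\xi}$. Thus $\exp\sum_{s\le m}(7\xi-X_s)$ is a nonnegative supermartingale along the audit samples of $i^*$.

The audit finishes with this arm only if $\sum_{s\le m}X_s\le4\xi m$ for some $m\ge\xi^{-2}$. At such a time, the supermartingale is at least $e^{3/\xi}$. By Ville's inequality, this has probability at most $e^{-3/\xi}\le e^{-1/\alpha}/10$. Adding the failure probabilities of $E_2$ and $E_4$ proves (c). □

### B. Proof of Lemma 4

Stage $l\le L+1$ lasts $O(8^lK/z^2)$ rounds and has charge $O(8^l\beta(z))$. Since $8^L\le8h$, part (a) follows.

By Hoeffding's inequality, a majority of $m$ tests with error probability at most $1/4$ errs with probability at most $e^{-m/8}$. Note that $y_l+2^{-l}z=y_{l-1}$ and $y_L\ge2z$. Hence:

- stage $l\le L+1$ fails with probability at most $16^{-l}$ if $G\ge y_{l-1}$;
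- stage $l\le L$ passes with probability at most $16^{-l}$ if $G\le y_l$.

Since $y_0=3z$, summing the first bound proves (c).

To reject at stage $l\ge2$, the procedure must pass stage $l-1$ and fail stage $l$. The second bound applies to the former event if $G\le y_{l-1}$. Otherwise the first bound applies to the latter. So, whatever $G$ is, rejection at stage $l$ has probability at most $16^{-(l-1)}$. Part (b) follows from $\sum_l8^l16^{-(l-1)}<\infty$.

For (d), consider only the last stage, which has $m\ge8h$ runs. It passes with probability at most $e^{-m/8}\le e^{-h}$. In shadow mode with $c\le z/80$, Lemma 3(c) bounds the passing probability of each run by $q=\frac14e^{-\min(K,1/z)}$. The majority then passes with probability at most $2^mq^{m/2}\le e^{-h\min(K,1/z)}$. □

## Appendix D: Proof of Theorem 7

Throughout, $\gamma>0$ is a sufficiently small constant.

### A. Regret Against the Best Arm

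*The term $K$.* For $K\ge3$ we use the usual search argument, as in [3]. One uniformly chosen arm always pays 1, and the others pay 0. The good arm is observed by round $t$ with probability at most $2t/K$. Every round has nonnegative regret, so $\bar S\ge\lfloor K/3\rfloor/3\ge K/18$.

For $K=2$, choose uniformly among the deterministic reward vectors $(\frac12,0),(\frac12,1),(0,\frac12),(1,\frac12)$. The first round loses at least $1/8$ on average, and no round has negative regret.

*The term $\sqrt{cKT}$.* We may assume $cT\ge K$. Under $P_0$, all arms are Bernoulli$(c/4)$. Under $P_k$, the mean of arm $k$ is raised by $\Delta=\gamma\sqrt{cK/T}\le c/4$.

A probing round earns at most $2\mu^*-c\le0$ in expectation. So under $P_k$, every round other than a direct pull of $k$ has regret at least $\Delta$. Let $W_k$ be the fraction of rounds that are direct pulls of $k$. By Fact 12, the average over $k$ of $\mathrm{KL}(P_0\|P_k)$ is at most $(2T/K)(8\Delta^2/c)=16\gamma^2$. Hence
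$$\frac1K\sum_k\mathbb E_kW_k\le\frac1K+\sqrt8\,\gamma\le\frac34, \tag{9}$$
and $\bar S\ge\Delta T/4$. This proves $\bar S=\Omega(S_0)$.

### B. Regret Against the Best Action

If $c>1/32$, then $S\ge S_0$ gives $\rho(S)=O(\sqrt{KT})$, while $\bar R\ge\bar S=\Omega(\sqrt{KT})$. So assume $c\le1/32$.

Let arm 1 be uniform on $\{1/2,1\}$. Let each arm $k\ge2$ take values in $\{1/4,3/4\}$, with mean $1/2+2c+d_k$ and $|d_k|\le1/16$. Then
$$\mu^*=3/4,\qquad v(1,k;1/2)=3/4+d_k/2 .$$
Changing $d_k$ by $x$ within this range gives divergence at most $22x^2$ per observation.

Now let $W_k$ be the fraction of rounds in which arm 1 is probed and arm $k$ is pulled. A round that does not probe arm 1 earns at most $3/4$ in expectation. After a probe of arm 1, switching to $k$ gains $2c+d_k$ if $r_1=1/2$, and at most $d_k$ if $r_1=1$. The term $2c$ is collected with probability at most $1/2$, so at best it repays the probe. Therefore
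$$\mathbb E\sum_{t\le T}r(t)\le T\Big(\frac34+\sum_{k\ge2}d_k\,\mathbb EW_k\Big).$$
Let $P_0$ have all offsets $d_j=-\varepsilon$, and let $P_k$ change $d_k$ to $+\varepsilon$. These two instances give
$$\bar R\ge\bar S\ge\varepsilon T\,\mathbb E_0W_k,\qquad \bar R\ge\varepsilon T\big(\tfrac12-\mathbb E_kW_k\big). \tag{10}$$

*The first term of $\rho$.* Take $\varepsilon=\gamma\sqrt{K/T}$, and choose $k\ge2$ with $\mathbb E_0N_k\le4T/K$. Then $\mathrm{KL}(P_0\|P_k)\le352\gamma^2$, so $\mathbb E_kW_k\le\mathbb E_0W_k+1/4$. Adding the two bounds in (10) gives $\bar R\ge\varepsilon T/8=\Omega(\sqrt{KT})$.

*The third term.* Let $\ell=\log(T/S^2)$. We may assume $\ell\ge\gamma^{-2}$, since otherwise this term is $O(\sqrt{KT})$. Take $\varepsilon=\gamma\sqrt{\ell/T}\le\gamma$ and $k=2$. By (10),
$$\mathbb E_0W_2\le S/(\varepsilon T)\le e^{-\ell/2}.$$
If $\mathbb E_2W_2\ge1/4$, Fact 12 gives
$$\ell/8-\log2\le\mathrm{KL}(P_2\|P_0)\le88\gamma^2\ell,$$
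which is false for small $\gamma$. Hence (10) gives $\bar R\ge\varepsilon T/4=\Omega(\sqrt{T\ell})$.

*The second term.* Take $\varepsilon=\gamma\min\{K/S,\sqrt{cK/S}\}\le\gamma$. We may assume $\varepsilon\ge\sqrt{K/T}$, since otherwise this term is $O(\sqrt{KT})$. Put $\delta=\min(c,\varepsilon)>0$. Redefine $P_0$ by setting all $d_j=-2\delta$, and let $P_k$ change $d_k$ to $2\varepsilon$.

Under $P_0$, the expected reward of a round is at most

- $3/4-\delta$ if it probes arm 1;
- $3/4-c$ if it probes another arm;
- $5/8$ if it directly pulls another arm.

Let $M$ be the expected number of rounds under $P_0$ that are not direct pulls of arm 1. Each such round has regret at least $\delta$, so $M\le S/\delta$. Consequently
$$M\varepsilon^2\le S\max\{\varepsilon,\varepsilon^2/c\}\le\gamma K,\qquad M\le\gamma T .$$
Only these rounds observe arms other than arm 1. Thus some $k\ge2$ has $\mathbb E_0N_k\le4M/K$, and
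$$\mathrm{KL}(P_0\|P_k)\le22(4\varepsilon)^2\cdot4M/K\le1408\gamma .$$
By Fact 12, at least half of the rounds under $P_k$ are direct pulls of arm 1, in expectation. Each loses at least $\varepsilon$ against $\nu^*$. Hence $\bar R\ge\varepsilon T/2$, which is the required bound. □

## Appendix E: Proof of Theorem 8

*Upper bound.* MOSS gives $O(\sqrt{KT})$ without probing. For the other bound, let $w=\min\{1,(K/(cT))^{1/3}\}$, with $w=1$ if $c=0$. Use (3) with $\eta=w^2/(8\sqrt K)$, in blocks of two rounds.

In the first round, probe at most one arm, choosing $i$ with probability $\pi_i=w\sqrt{p_i/K}$, and pull an independent $A\sim p$. Set $g_i=\mathbb 1\{i\text{ probed}\}(r_i-r_A)/\pi_i$, using the two rewards of that round. In the second round, perform Step 3 of RRP with every $w_i$ equal to $w$.

Put $V=\sum_{i,j}p_ip_jq_{ij}$. Then
$$\mathbb Eg_i=\mu_i-\langle p,\mu\rangle,\qquad\mathbb E\sum_ip_i^{3/2}g_i^2=\frac{\sqrt K\,V}w,\qquad\eta\sqrt{p_i}|g_i|\le\frac18 .$$
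Identity (4) holds pointwise, so the expected gross reward of a block is $2\langle p,\mu\rangle+wV/2$. Twice the stability term in Fact 11 has conditional mean $4\eta\sqrt K\,V/w=wV/2$, and the two cancel. Each round probes with probability at most $w$. Allowing for one leftover round,
$$R_T^{\rm std}\le32K/w^2+cwT+1=O\big(K+K^{1/3}(cT)^{2/3}\big).$$

*Lower bound.* Let $\bar S$ now denote the supremum over joint laws. Appendix D gives $\bar S=\Omega(K)$, so assume $cT\ge K$.

Under $P_0$, each round is *special* with probability $\theta=c/2$. In a special round the arms are independent fair bits. In other rounds they all equal one fair bit. Under $P_k$, arm $k$ instead has mean $1/2+\varepsilon$ in special rounds, where $\varepsilon\le1/4$.

On all these instances, a probing round earns at most $1/2+\theta/2-c\le1/2-c/2$ in expectation. Hence the expected number $M$ of probes under $P_0$ satisfies $cM\le2\bar S$. Under $P_k$, every round other than a direct pull of $k$ has regret at least $\theta\varepsilon$.

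Append to the transcript whether each probing round was special. This can only increase divergences. A probing round observes at most two arms, and $\mathrm{kl}(1/2,1/2+x)\le3x^2$ for $0\le x\le1/4$. The chain rule gives
$$\sum_k\mathrm{KL}(P_0\|P_k)\le3\varepsilon^2(\theta^2T+2\theta M)\le6\varepsilon^2(c^2T+\bar S).$$
Take $\varepsilon=\gamma\min\{1,\sqrt{K/(c^2T+\bar S)}\}$. Averaging as in (9) yields $\bar S\ge\theta\varepsilon T/4$. Therefore
$$\bar S=\Omega\Big(\min\Big\{cT,\ \sqrt{KT},\ cT\sqrt{K/\bar S}\Big\}\Big).$$
If the third term is the minimum, rearranging gives $\bar S=\Omega(K^{1/3}(cT)^{2/3})$. Since $cT\ge K^{1/3}(cT)^{2/3}$, the claimed bound holds in all three cases. □
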